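# The Price of Localization: Minimax Rates for Quantile Treatment Effects from Outcomes near the Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is lost when a counterfactual quantile is estimated using outcomes only near that quantile. Localized debiased machine learning (LDML) does this by design, replacing the estimation of a conditional distribution with one binary regression. We show that the loss can be polynomial in the sample size, and that no estimator based on the same local information avoids it. In the sparse quantile regression model with $s$ active covariates out of $p$, we determine the minimax rate for every width of the observed outcome window and every accuracy of a black-box propensity estimate. The bounds match up to constants for narrow windows and up to one logarithm in general. With propensity error $N^{-1/4}$, root-$N$ estimation from a narrow window requires $s\log p\lesssim N^{3/8}$, and LDML attains this limit. Using the whole outcome raises the limit to $N^{1/2}$, up to logarithms. With no propensity estimate, the two limits are $N^{3/8}$ and $N^{3/7}$.

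## 1 Introduction

Our target is the $\gamma$-quantile $\theta^*$ of a potential outcome $Y(1)$. The data are $N$ independent copies of $Z=(X,T,Y)\sim\mathbb P$, where $T$ is a binary treatment and $Y=TY(1)$. Under ignorability and overlap, $\theta^*$ solves
$$
\mathbb P\psi(Z;\theta)=0,\qquad \psi(Z;\theta)=\frac{T}{\pi^*(X)}\big(\mathbb I[Y\le\theta]-F(\theta\mid X)\big)+F(\theta\mid X)-\gamma, \tag{1}
$$
where $\pi^*(x)=\mathbb P(T=1\mid X=x)$ and $F(y\mid x)=\mathbb P(Y\le y\mid X=x,T=1)$. A quantile treatment effect (QTE) is the difference of two such quantiles.

The nuisance $F(\theta\mid\cdot)$ depends on the estimand. Kallus, Mao and Uehara (2019) handle this by localization. Their LDML estimator computes an inverse propensity weighted (IPW) guess $\hat\theta_{\rm init}$, regresses $\mathbb I[Y\le\hat\theta_{\rm init}]$ on $X$, and plugs the fit into (1). They show that it behaves like the oracle estimator when the propensity error is $o(N^{-1/4})$ and its product with the regression error is $o(N^{-1/2})$.

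That guarantee takes the accuracy of the binary regression as given. But dichotomizing $Y$ discards information, and the discarded information may concern the very function $F(\theta^*\mid\cdot)$ being learned. We ask whether this loss affects the estimation of $\theta^*$, and whether a better localized method could recover it.

We find that the loss does affect $\theta^*$ and cannot be recovered. Our lower bound covers every estimator that sees the covariates, the treatments, and the outcomes clipped to a window around $\theta^*$. It therefore allows any learner, any number of thresholds in the window, and any order of bias correction. We also construct estimators that match it, up to at most a logarithm. Table 1 gives the two extreme cases.

| Outcome information | Minimax error | Largest $s\log p$ for root-$N$ error, $\rho=N^{-1/4}$ | Same, $\rho=1$ |
|---|---|---|---|
| Window of half-width $\kappa^{1/5}$ | $N^{-1/2}+\kappa^{2/5}(\rho\wedge\kappa^{2/5})$ | $N^{3/8}$ | $N^{3/8}$ |
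| Whole outcome | $N^{-1/2}+\kappa^{1/2}(\rho\wedge\kappa^{3/8})$ | $N^{1/2}$ | $N^{3/7}$ |

*Table 1. Here $\kappa=s\log p/N$ and $\rho$ is the propensity error. The second row holds up to logarithms.*

### 1.1 Motivating Example: Sparse Quantile Regression

We work in the sparse quantile regression model of Belloni and Chernozhukov (2011), in which different covariates may matter at different quantile levels. Let $Q(\tau\mid x)$ be the quantile function of $F(\cdot\mid x)$, and fix a constant $L$.

**Assumption 1 (Sparse Conditional Quantiles).** $X$ takes values in a known set $\mathcal X\subseteq\mathbb R^p$, and the following hold.

i. For each $\tau\in[0,1]$, $Q(\tau\mid x)=x^\top\beta(\tau)$ on $\mathcal X$, where $\beta(\tau)$ has at most $s$ nonzero entries.

ii. For each $x\in\mathcal X$, $Q(\cdot\mid x)$ is twice differentiable with $1/L\le\partial_\tau Q\le L$ and $|\partial^2_\tau Q|\le L$. Moreover, $Q(0\mid x)\le-2$ and $Q(1\mid x)\ge2$.

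It follows that $|Q|\le L$ and that $F(\cdot\mid x)$ is $L$-Lipschitz. On $[-2,2]$, the conditional density lies in $[1/L,L]$ and has derivative bounded by $L^4$. The smoothness conditions of Kallus et al. (2019, Proposition 1) therefore hold.

**Assumption 2 (Overlap and Propensity Estimate).** We have $\pi^*\ge1/L$. We are given a fixed function $\hat\pi:\mathcal X\to[1/L,1]$ with $\|\hat\pi-\pi^*\|\le\rho$, where $\rho\in[0,1]$ and $\|\cdot\|$ is the $L_2(\mathbb P)$ norm.

Taking $\rho=1$ leaves the propensity score unrestricted apart from overlap.

### 1.2 Estimation from Localized Outcomes

**Definition 1 (Window Experiment).** Let $w\in(0,1]\cup\{\infty\}$. In the $w$-window experiment we observe $N$ independent copies of $(X,T,(-w)\vee(Y\wedge w))$. The model $\mathcal P(w)$ consists of the distributions that satisfy Assumptions 1 and 2 and have $|\theta^*|\le(w\wedge1)/4$.

The center of the window, normalized to zero, plays the role of the initial guess. The data reveal $\mathbb I[Y\le t]$ for every $|t|<w$. The case $w=\infty$ is the usual experiment.

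**Notation.** Set $\kappa=s\log p/N$, $\Lambda=\log(1/\kappa)$ and $\bar\gamma=\gamma\wedge(1-\gamma)$. Throughout, $s\ge3$, $p\ge N^3$, $L\ge8/\bar\gamma$, $N$ is sufficiently large, and $\kappa$ is below a sufficiently small constant. Constants, including those in $\lesssim$, depend only on $L$, $\gamma$, the error probability $\alpha$, and the proportions of any sample split. We write $\mathbb P_n$ and $\|\cdot\|_n$ for the empirical mean and norm on the subsample in use, whose size is $n\asymp N$. A *scale* is a power of two in $[1/N,1]$, and $\lfloor a\rfloor_2$ is the largest power of two not exceeding $a$. For a scale $\ell$, let $\Gamma_\ell=\{0,\ell,2\ell,\dots,1\}$.

## 2 Method

We first explain informally where the rates come from, and then define the estimators.

### 2.1 Motivation

Perturb $\beta(\tau)$ in $s$ unknown coordinates over a range of levels of length $\ell$, moving $Q$ by $a$. Smoothness requires $a\lesssim\ell^2$. The perturbation escapes detection if its information per observation is below $\kappa$.

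The label $\mathbb I[Y\le\theta^*]$ is affected only for units whose rank $F(\theta^*\mid X)$ lies in that range. If these units form a fraction $\ell$ of the population, the information is $\ell a^2$. One can then hide $a\asymp\kappa^{2/5}$ at scale $\ell\asymp\kappa^{1/5}$.

The exact outcome of an affected unit is more informative, because its density changes by $a/\ell$ on a set of probability $\ell$. The information becomes $a^2$. Now only $a\lesssim\kappa^{1/2}$ can be hidden, and that amplitude is available down to $\ell\asymp\kappa^{1/4}$.

In either case, one can also hide a propensity perturbation of size $\rho\wedge(\kappa/\ell)^{1/2}$ on the affected units. Doing this on $1/\ell$ disjoint ranges moves $\theta^*$ by the product of the two amplitudes, which gives Table 1. To match these rates, we check the increments of the fitted quantile function at every scale, and then balance the remaining error scale by scale.

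### 2.2 Nuisance Estimation

Let $\zeta=N^{-2}$. Let $\mathcal L$ be a $\zeta$-net, in the supremum norm on $\mathcal X$, of the $s$-sparse linear functions bounded by $L$ on $\mathcal X$. For each support, these functions form a ball in a normed space of dimension at most $s$. We may thus take $|\mathcal L|\le p^s(3L/\zeta)^s$, so that $\log|\mathcal L|\lesssim N\kappa$.

Let $\mathcal F_\ell$ contain the conditional distribution functions whose quantile function is strictly increasing in $\tau$, belongs to $\mathcal L$ at each $\tau\in\Gamma_\ell$, and is linear in $\tau$ in between. Then $\log|\mathcal F_\ell|\lesssim N\kappa/\ell$.

**Definition 2 (Single-Threshold Learner).** Given $t$, let $\hat\mu_t$ be the least-squares fit of $\mathbb I[Y\le t]$, among treated units, over $\{G(t\mid\cdot):G\in\mathcal F_\ell\}$ with $\ell=\lfloor\kappa^{1/5}\rfloor_2$.

**Definition 3 (Multiscale Learner).** Suppose $\kappa^{1/5}<w\le1$. Set $\ell_0=\lfloor w/(12L)\rfloor_2$ and $h=\lfloor\kappa^{1/2}\rfloor_2$.

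1. A *candidate* is a family $(g_\tau)_{\tau\in\Gamma_h}$ in $\mathcal L$ such that $g_0\le-1$, $g_1\ge1$ and $0\le g_{\tau+h}-g_\tau\le2Lh$ on $\mathcal X$. Write $B_\tau=\{x:|g_\tau(x)|\le w/2\}$ and $R_\tau=\mathbb I[Y\le g_\tau(X)]-\tau$.
2. A *check* at level $\tau$ is a pair $(R,b)$. It equals either $(R_\tau,1)$ or $(R_{\tau+\ell}-R_\tau,\ell)$, where $\ell\in[h,\ell_0]$ is a scale and $\tau+\ell\le1$.
3. Accept the candidate if $\mathbb P_nW\le C_0b\kappa$ for every check and every $\lambda\in\mathcal L-\mathcal L-\mathcal L+\mathcal L$ with $|\lambda|\le2Lb$, where
$$
W=T\,\mathbb I[X\in B_\tau]\Big\{\lambda(X)R-\frac{\lambda(X)^2}{6L}\Big\}.
$$
4. Choose an accepted candidate, or any candidate if none is accepted, and set
$$
\hat F(t\mid x)=h\sum_{\tau\in\Gamma_h\setminus\{0\}}\mathbb I[g_\tau(x)\le t].
$$

On $B_\tau$, each check involves only thresholds in $[-w/2,2w/3]$. It can therefore be computed in the window experiment.

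For $|t|\le w/3$, let $u_\ell(x)$ denote $\hat F(t\mid x)$ rounded down to $\Gamma_\ell$. The following class will describe the leading error of the fit:
$$
\mathcal G_t=\big\{x\mapsto G\big(g_{u_{\ell_0}(x)}(x)\mid x\big)-u_{\ell_0}(x):\ G\in\mathcal F_{\ell_0}\big\}.
$$

### 2.3 The Balanced Estimator

**Definition 4 (Multiscale Balancing).** If $w=\infty$, clip the outcomes to $[-1,1]$ and set $w=1$. Split the sample in half, and let $\mathcal T=N^{-1}\mathbb Z\cap[-w/4,w/4]$.

1. Construct $\hat F$ on the first half. If $w>\kappa^{1/5}$, use Definition 3. Otherwise, interpolate linearly in $t$ between $\hat\mu_{-w/4}$ and $\hat\mu_{w/4}$, and set $\ell_0=\lfloor\kappa^{1/5}\rfloor_2$ and $\mathcal G_t=\{0\}$.
2. For each scale $\ell\le\ell_0$, let $\mathcal E_\ell=\mathcal H_\ell-\mathcal H_\ell-\mathcal H_\ell$, where
$$
\mathcal H_\ell=\bigcup_{t\in\mathcal T}\Big(\{0,\hat F(t\mid\cdot)\}\cup\mathcal G_t\cup\{G(t\mid\cdot):G\in\mathcal F_\ell\cup\mathcal F_{2\ell}\}\Big).
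$$
3. On the second half, and without using its outcomes, choose weights $\omega_i\in[1,L]$ such that
$$
\|\omega-1/\hat\pi\|_n\le C_1\rho,\qquad \max_{t\in\mathcal T}\big|\mathbb P_n[(T\omega-1)\hat F(t\mid X)]\big|\le C_1N^{-1/2}, \tag{2}
$$
$$
\big|\mathbb P_n[(T\omega-1)e(X)]\big|\le C_1(\kappa/\ell)^{1/2}\|e\|_n\quad\text{for all }\ell\le\ell_0,\ e\in\mathcal E_\ell. \tag{3}
$$
If no such weights exist, take $\omega\equiv1$.
4. Return the smallest $t\in[-w/4,w/4]$ with $\mathbb P_n[T\omega\,\mathbb I[Y\le t]]\ge\gamma$, or $w/4$ if there is none.

## 3 Theoretical Analysis

Define
$$
v=(w\vee\kappa^{1/5})\wedge1,\qquad\delta_w=(\kappa/v)^{1/2},
$$
$$
r_N(w)=N^{-1/2}+\delta_w(\rho\wedge\delta_w)+\kappa^{1/2}(\rho\wedge\kappa^{3/8}). \tag{4}
$$
Let $\bar r_N(w)$ be the same expression with its last term multiplied by $\Lambda$. As the window widens, $\delta_w$ falls from $\kappa^{2/5}$ to $\kappa^{1/2}$.

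Our main result is the following lower bound.

**Theorem 1 (Price of Localization).** For every $w$ and $\rho$, there is a set $\mathcal X$ such that, with $\hat\pi\equiv1/2$, every possibly randomized estimator in the $w$-window experiment satisfies
$$
\sup_{\mathbb P\in\mathcal P(w)}\mathbb P\big(|\hat\theta-\theta^*|\ge c\,(r_N(w)\wedge w)\big)\ge\frac13,
$$
where $c>0$ is a constant.

The minimum with $w$ appears only because the model already places $\theta^*$ inside the window. To attain the bound, we first need the rates of the two learners.

**Proposition 1 (Nuisance Estimation Rates).** Suppose Assumptions 1 and 2 hold and $C_0$ is a sufficiently large constant. Each of the following statements holds with probability $1-o(1)$, uniformly over the model.

i. For any fixed $|t|\le1$, $\|\hat\mu_t-F(t\mid\cdot)\|\lesssim\kappa^{2/5}$.

ii. If $\kappa^{1/5}<w\le1$, then for every $|t|\le w/3$ there is $e_t\in\mathcal G_t$ with
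$$
\|e_t\|\lesssim\delta_w,\qquad\|F(t\mid\cdot)-\hat F(t\mid\cdot)-e_t\|\lesssim\kappa^{1/2}\Lambda.
$$

With $w=1$, the multiscale learner thus estimates $F(t\mid\cdot)$ at rate $\kappa^{1/2}\Lambda$, simultaneously over an interval of thresholds. No condition on the covariate distribution is needed.

**Theorem 2 (Attainability).** Fix $\alpha\in(0,1)$, and let $C_0$ and $C_1$ be sufficiently large constants. There is a constant $C$ such that, for every $\mathcal X$, $\hat\pi$, $w$ and $\rho$, the estimator in Definition 4 satisfies
$$
\sup_{\mathbb P\in\mathcal P(w)}\mathbb P\big(|\hat\theta-\theta^*|>C\,(\bar r_N(w)\wedge w)\big)\le\alpha.
$$

For $w\le\kappa^{1/5}$, the middle term of (4) dominates the last even after multiplication by $\Lambda$, so the two theorems match up to constants. For $w=\infty$, the last term dominates the middle one. These two cases give Table 1.

**Remark 1 (Treatment Effects).** In the proof of Theorem 1, we may give the controls outcomes that are uniform on $[-2,2]$ and independent of everything else. The lower bound then applies to the QTE. When both arms satisfy the assumptions, applying Theorem 2 to each arm gives the corresponding upper bound.

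## 4 Consequences for LDML

For quantiles, LDML solves the nondecreasing equation
$$
\overline\Psi(t)=\frac1N\sum_{k}\sum_{i\in\mathcal D_k}\Big\{\frac{T_i}{\hat\pi(X_i)}\big(\mathbb I[Y_i\le t]-\hat\mu^{(k)}(X_i)\big)+\hat\mu^{(k)}(X_i)\Big\}-\gamma.
$$
We take $\hat\theta=\inf\{t:\overline\Psi(t)\ge0\}$, with a fixed number of folds $\mathcal D_k$. The data outside fold $k$ are divided into two parts in fixed proportions. The first part yields the IPW estimate $\hat\theta^{(k)}_{\rm init}$, which solves the analogous equation with $\hat\mu=0$. The second part yields an estimate $\hat\mu^{(k)}:\mathcal X\to[0,1]$ of $F(\hat\theta_{\rm init}^{(k)}\mid\cdot)$.

We call the learner *binary* if it uses outcomes only through the labels $\mathbb I[Y_i\le\hat\theta_{\rm init}^{(k)}]$. This is the implementation that Kallus et al. (2019) propose for quantiles. Their Remark 3 requires $\rho=o(N^{-1/4})$, so the next result covers their whole range of propensity errors.

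**Theorem 3 (Best Rate of LDML with a Binary Learner).** Suppose $\rho\le N^{-1/4}$ and $\kappa\to0$. The stochastic orders below are uniform over $\mathcal P(\infty)$.

i. There is a set $\mathcal X$ such that, with $\hat\pi\equiv1/2$, LDML with any binary learner satisfies
$$
\sup_{\mathbb P\in\mathcal P(\infty)}\mathbb P\big(|\hat\theta-\theta^*|\ge c(N^{-1/2}+\rho\kappa^{2/5})\big)\ge\frac14 .
$$

ii. With the binary learner of Definition 2, $\hat\theta-\theta^*=O_{\mathbb P}(N^{-1/2}+\rho\kappa^{2/5})$.

iii. Suppose instead that $\hat\mu^{(k)}=\hat F(\hat\theta^{(k)}_{\rm init}\mid\cdot)$, using Definition 3 with $w=1$. Then $\hat\theta-\theta^*=O_{\mathbb P}(N^{-1/2}+\rho\kappa^{1/2}\Lambda)$. If also $\rho^2+\rho\kappa^{1/2}\Lambda=o(N^{-1/2})$, then, with $\bar f$ the density of $Y(1)$,
$$
\sqrt N(\hat\theta-\theta^*)=-\frac1{\sqrt N}\sum_{i=1}^N\frac{\psi(Z_i;\theta^*)}{\bar f(\theta^*)}+o_{\mathbb P}(1).
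$$

For example, let $s\log p\asymp N^{1/2}$ and $\rho=N^{-0.27}$. Learning the distribution over a fixed interval then gives oracle behavior. In contrast, LDML has worst-case error of order at least $N^{-0.47}$ with every binary learner.

**Remark 2 (Source of the Loss).** Theorem 3 is consistent with the results of Kallus et al. (2019), and part iii fits their general algorithm. Evaluating the nuisance at a single threshold costs nothing here. The loss comes from *training* it at a single threshold.

## 5 Related Literature

**Estimation of QTEs.** Firpo (2007) gave efficient weighting estimators. Belloni et al. (2017) combined orthogonal equations with a continuum of sparse binary regressions, and Chernozhukov et al. (2018) developed the general debiased machine learning framework. Zhang, Liu and Zhang (2026) relax the rate requirements of LDML under Hölder smoothness by using higher-order influence functions. Theorem 1 limits what any such correction can achieve in our model from localized outcomes. Sun and Xia (2025) obtain minimax results for conditional QTEs at a fixed level. The unconditional quantile differs in that it involves $\beta(\tau)$ at a different level for each unit.

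**Black-box lower bounds and balancing.** Assumption 2 follows the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023), within which Jin and Syrgkanis (2025) prove that product rates are optimal for a broad class of functionals. Those bounds take the regression error as given.

The closest rate results are those of Gu et al. (2026) and Gu (2026). For linear functionals and a well-specified regression class with critical radius $\delta$, they obtain the error $N^{-1/2}+\delta^2$, and they prove it optimal over classes in the partial linear model. Substituting the single-threshold rate $\delta=\kappa^{2/5}$ gives the remainder $\kappa^{4/5}$. We show that this remainder is unavoidable after localization, and that the whole outcome reduces it to $\kappa^{7/8}$, up to a logarithm.

Our weights borrow from Gu (2026) the idea of balancing while staying close to the black-box weights; see also Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Our lower bound uses mixtures over hidden coordinates, as in Cai and Guo (2017). It holds the treated covariate law fixed, as in Robins et al. (2009).

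**Quantile regression versus binary regression.** Chernozhukov, Fernández-Val and Melly (2013) develop both approaches to counterfactual distributions. It is classical that dichotomizing slows the estimation of quantile regression coefficients (Horowitz, 1993; Mukherjee, Banerjee and Ritov, 2021). Such results do not give a lower bound for $\theta^*$, because debiasing can remove much of a nuisance error. The restriction to $B_\tau$ in Definition 3 follows the idea of censored quantile regression (Powell, 1986).

Kato and Sasaki (2026) show that the unconditional quantile partial effect is root-$N$ estimable under quantile regression but not under distribution regression. They compare two models for a derivative estimand, whereas we fix the model and vary the information used. We know of no earlier minimax analysis of the window experiment, or of the counterfactual quantile under Assumption 1.

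## 6 Conclusion

When the propensity error is at most $N^{-1/4}$, LDML with a suitable binary learner makes rate-optimal use of the outcomes near the quantile. Any further improvement must use outcomes farther away, and (4) gives the gain as a function of how far one looks.

Three limitations remain. A logarithmic gap separates the bounds for wide windows. Our estimators use exhaustive search and known values of $s$, $L$ and $\rho$. Finally, the lower bound uses covariates interacted with group indicators, so restrictions such as independent covariates may permit faster rates.

## A Proofs

Write $\bar F(y)=\mathbb PF(y\mid X)$ for the distribution function of $Y(1)$.

### A.1 Proofs for Section 3

*Proof of Theorem 1.*

**Step I: Outcome distributions.** Let $A=4/\bar\gamma$, so that $2A\le L$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. For an integer $1\le K\le1/\kappa$, set
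$$
\ell=\bar\gamma/K,\qquad z_k=\gamma+\big(k-\tfrac{K+1}2\big)\ell,\qquad k=1,\dots,K.
$$
The intervals $[z_k-\ell/2,z_k+\ell/2]$ tile $[\gamma-\bar\gamma/2,\gamma+\bar\gamma/2]$, and the $z_k$ average to $\gamma$. Take an amplitude
$$
0<a\le\frac{\ell^2}{8(1+\|\phi'\|_\infty+\|\phi''\|_\infty)}, \tag{5}
$$
and for $\xi=\pm1$ define
$$
Q_{k,\xi}(\tau)=A\Big\{\tau-z_k-\xi a\,\phi\Big(\frac{\tau-z_k}{\ell}\Big)\Big\}.
$$
Its first derivative lies in $[A/2,2A]$, and its second derivative is bounded by $A$. Its endpoint values are $-Az_k\le-2$ and $A(1-z_k)\ge2$. Thus Assumption 1.ii holds. Because $a\le\ell/8$, the corresponding distribution function satisfies
$$
F_{k,\xi}(y)=z_k+y/A+\xi a\qquad\text{for }|y|\le A\ell/8=1/(2K). \tag{6}
$$

Write the law of the clipped outcome as $(1+\xi d_k)\Pi_k$, where $\Pi_k$ is the average of the two laws. Let $I=\max_k\int d_k^2\,d\Pi_k$. We claim that
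$$
I\lesssim Ka^2\ \text{ for every }w,\qquad I\lesssim a^2\ \text{ if }w\le1/(2K). \tag{7}
$$

For the first bound, the two unclipped densities have the same support and equal $A^{-1}(1+O(a/\ell))$ on it. They agree outside $[-A\ell/2,A\ell/2]$, which has probability $\ell$. Hence $I\lesssim a^2/\ell$ without clipping. Clipping replaces $d_k$ by a conditional expectation, so it cannot increase $I$.

For the second bound, (6) shows that $d_k=0$ on $(-w,w)$. The atoms at $\pm w$ each have $\Pi_k$-mass at least $\bar\gamma/2$, and each is perturbed by $\pm a$. Hence $I\le4a^2/\bar\gamma$.

**Step II: Embedding in the model.** Form $m=(s-2)K$ cells $(j,k)$, with $j\le s-2$ and $k\le K$. Let $M=\lfloor(p-2)/m\rfloor$. Under a law $\nu$, draw a uniform cell $(j,k)$ and independent uniform signs $\xi_1,\dots,\xi_M$. Let $X$ consist of $1$, $z_k$, and all products $\mathbb I[(j,k)=(j',k')]\,\xi_i$, padded with zeros. Let $\mathcal X$ be the support of $\nu$.

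Take a map $\iota$ from cells to $\{1,\dots,M\}$, a sign $\sigma$, and a number $\eta\in[0,\rho]$. Write $\xi=\xi_{\iota(j,k)}$, which is a function of $X$. Define $\mathbb P_{\sigma,\iota}$ by drawing $T\sim\operatorname{Bernoulli}(1/2)$ and proceeding as follows.

- If $T=1$, draw $X\sim\nu$, and draw $Y$ with quantile function $Q_{k,\xi}$.
- If $T=0$, draw $X\sim(1+\sigma\eta\xi)\nu$.

For each $\tau$, the factor $\phi((\tau-z_{k'})/\ell)$ is nonzero for at most one $k'$. So $Q(\tau\mid x)$ is linear in the first two coordinates and at most $s-2$ others, and Assumption 1.i holds. Assumption 2 holds because $\pi^*=1/(2+\sigma\eta\xi)$ is at least $1/3$ and lies within $\eta/2$ of $1/2$.

The marginal law of $X$ is $(1+\sigma\eta\xi/2)\nu$. By (6), $\bar F(y)=\gamma+y/A+\sigma a\eta/2$ for $|y|\le1/(2K)$. Its root lies in that interval, so
$$
\theta^*=-\sigma Aa\eta/2. \tag{8}
$$

**Step III: Indistinguishability.** Suppose that
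$$
I+\eta^2\le\kappa K/9. \tag{9}
$$
Define a reference law $\mathbb P_0$ under which $T\sim\operatorname{Bernoulli}(1/2)$ and $X\sim\nu$ are independent, and treated units have clipped outcome law $\Pi_k$. One observation from $\mathbb P_{\sigma,\iota}$ has density $1+\xi_{\iota(j,k)}H$ relative to $\mathbb P_0$, where $H=Td_k+(1-T)\sigma\eta$.

Under $\mathbb P_0$, the signs are independent of the cell and of $H$. If two maps $\iota$ and $\iota'$ agree on exactly $J$ cells, then
$$
\mathbb P_0\big[(1+\xi_{\iota(j,k)}H)(1+\xi_{\iota'(j,k)}H)\big]\le1+\frac{J(I+\eta^2)}{2m}\le1+\frac{J\log p}{6N}.
$$
The last step uses (9) and $s-2\ge s/3$.

Let $\overline{\mathbb P}_\sigma$ be the $N$-sample law averaged over a uniform $\iota$. For independent uniform maps, $J\sim\operatorname{Binomial}(m,1/M)$. Since $m\le N$, $M\ge p/(2N)$ and $N\le p^{1/3}$, we obtain
$$
1+\chi^2(\overline{\mathbb P}_\sigma\,\|\,\mathbb P_0^N)\le\mathbb E\,p^{J/6}\le\exp(mp^{1/6}/M)\le\exp(2p^{-1/6}).
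$$
Thus $\overline{\mathbb P}_+$ and $\overline{\mathbb P}_-$ are $o(1)$ apart in total variation. By (8), every estimator has error at least $Aa\eta/2$ with probability at least $1/3$ under some $\mathbb P_{\sigma,\iota}$.

If $Aa\eta/2>(w\wedge1)/4$, decrease $\eta$ until equality holds. This preserves (9) and puts all the distributions in $\mathcal P(w)$. Any choice satisfying (5) and (9) therefore gives a lower bound of order $(a\eta)\wedge w$.

**Step IV: Choosing the parameters.** Let $c_1$ be a sufficiently small constant.

For the last term of (4), take
$$
K=\lfloor\kappa^{-1/4}\rfloor,\qquad a=c_1\kappa^{1/2},\qquad\eta=c_1(\rho\wedge\kappa^{3/8}).
$$
Then $a\le c_1/K^2$, which gives (5). The first bound in (7) gives $I+\eta^2\lesssim c_1^2\kappa K$, and hence (9).

If $w>1/2$, the middle term of (4) is at most twice the last. If $w\le1/2$, take
$$
K=\lfloor1/(2v)\rfloor,\qquad a=c_1\delta_w,\qquad\eta=c_1(\rho\wedge\delta_w).
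$$
Since $\kappa\le v^5$, we have $a\le c_1v^2\le c_1/K^2$, which gives (5). Since $w\le1/(2K)$ and $K\ge1/(4v)$, the second bound in (7) gives $I+\eta^2\lesssim c_1^2\kappa/v\lesssim c_1^2\kappa K$, and hence (9).

For the first term, take $K=1$, $X\equiv(1,0,\dots,0)$ and $\pi^*\equiv1/2$. Compare the quantile functions $Q_{1,\pm1}$ with $a=c_1(N^{-1/2}\wedge w)$. The two targets are $\mp Aa$, and both distributions lie in $\mathcal P(w)$. By (7), each $N$-sample law has $\chi^2$-divergence at most $(1+I)^N-1\lesssim c_1^2$ from a common reference law. Their total variation distance is therefore at most $1/3$, which gives a lower bound of order $N^{-1/2}\wedge w$.

Choosing the construction with the largest bound proves the theorem. ∎

*Proof of Proposition 1.*

We begin with two tools. For the first, choose $q_\tau\in\mathcal L$ within $\zeta$ of $Q(\tau\mid\cdot)$, and let $F^\ell\in\mathcal F_\ell$ have knots $(q_\tau)_{\tau\in\Gamma_\ell}$. Its quantile function has slopes in $[1/(2L),2L]$, so $F^\ell$ is $2L$-Lipschitz. By the error formula for linear interpolation, this quantile function differs from $Q(\tau\mid x)$ by at most $(L/2)\,\ell\operatorname{dist}(\tau,\Gamma_\ell)+\zeta$. Taking $\tau=F(y\mid x)$ gives, for $|y|\le2$,
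$$
|F^\ell(y\mid x)-F(y\mid x)|\lesssim\ell\operatorname{dist}\big(F(y\mid x),\Gamma_\ell\big)+\zeta\lesssim\ell^2. \tag{10}
$$

For the second, consider at most $e^{N\kappa'}$ functions $W$, where $\kappa'\ge\kappa$. Suppose each satisfies $|W|\lesssim b$ and $\mathbb PW^2\lesssim bS$ for its own numbers $b$ and $S$. Bernstein's inequality and a union bound show that, for fixed $\epsilon>0$ and with probability $1-o(1)$, all of them satisfy
$$
|(\mathbb P_n-\mathbb P)W|\le C\sqrt{bS\kappa'}+Cb\kappa'\le\epsilon S+C_\epsilon b\kappa'. \tag{11}
$$

**Step I: The single-threshold learner.** For each $\mu$ in the class of Definition 2, let $W$ be $T$ times its excess squared loss over $F(t\mid\cdot)$. Apply (11) with $b=1$, $\kappa'\asymp\kappa/\ell$, $\epsilon=1/2$ and
$$
S=\mathbb PW=\mathbb P\big[\pi^*(X)(\mu(X)-F(t\mid X))^2\big].
$$
Comparing $\hat\mu_t$ with $F^\ell(t\mid\cdot)$ and using (10) gives $\|\hat\mu_t-F(t\mid\cdot)\|^2\lesssim\ell^4+\kappa/\ell\lesssim\kappa^{4/5}$. This proves part i.

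**Step II: Consequences of acceptance.** Each function $W$ in Definition 3 is determined by the level, the type and scale of the check, and at most six members of $\mathcal L$. Across all candidates there are thus $e^{O(N\kappa)}$ such functions.

We have $|R|\le1$ and $\mathbb E[R^2\mid X,T=1]\lesssim b$, because $0\le g_{\tau+\ell}-g_\tau\le2L\ell$. Hence (11) applies with $S=\mathbb P[T\,\mathbb I_{B_\tau}\lambda^2]$, $\kappa'\asymp\kappa$ and $\epsilon=1/(12L)$. We work on the resulting event.

The family $(q_\tau)$ is a candidate, and its checks satisfy $|\mathbb E[R\mid X,T=1]|\le2L\zeta$. Consequently $\mathbb PW\le Cb\zeta-S/(6L)$, and by (11) this candidate is accepted when $C_0$ is large.

Now take any accepted candidate and any check, and write $\bar R=\mathbb E[R\mid X,T=1]$. Acceptance and (11) give
$$
\mathbb P[T\,\mathbb I_{B_\tau}\lambda\bar R]\le S/(4L)+Cb\kappa.
$$
Suppose some permitted $\lambda$ satisfies $\lambda=k\bar R+r$ on $B_\tau$, where $k(x)\in[1/L,L]$. Then on $B_\tau$,
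$$
\lambda\bar R\ge\frac{\lambda^2-r^2}{2k}\ge\frac{\lambda^2}{2L}-\frac{Lr^2}2.
$$
It follows that $S\lesssim b\kappa+\|r\,\mathbb I_{B_\tau}\|^2$. By overlap,
$$
\|\bar R\,\mathbb I_{B_\tau}\|^2\lesssim b\kappa+\|r\,\mathbb I_{B_\tau}\|^2. \tag{12}
$$

**Step III: Levels and increments.** Let $D_\tau(x)=F(g_\tau(x)\mid x)-\tau$, and suppress $x$ from the notation. On $B_\tau$ we have $g_\tau=Q(\tau+D_\tau)$. By the mean value theorem, $\lambda=g_\tau-q_\tau$ equals $kD_\tau+r$ there, with $k\in[1/L,L]$ and $|r|\le\zeta$. So (12), applied to the check $(R_\tau,1)$, gives
$$
\|D_\tau\mathbb I_{B_\tau}\|^2\lesssim\kappa. \tag{13}
$$

For an increment check, put $\tau'=\tau+\ell$ and $\lambda=(g_{\tau'}-g_\tau)-(q_{\tau'}-q_\tau)$. This choice is permitted because both differences lie in $[0,2L\ell]$. On $B_\tau$ we have $g_{\tau'}=Q(\tau'+D_{\tau'})$ and
$$
0\le\tau'+D_\tau\le F(1/2\mid x)+1/(12L)\le1.
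$$
We may therefore write
$$
g_{\tau'}-g_\tau=\big[Q(\tau'+D_{\tau'})-Q(\tau'+D_\tau)\big]+\big[Q(\tau'+D_\tau)-Q(\tau+D_\tau)\big].
$$
The first bracket equals $k(D_{\tau'}-D_\tau)$ with $k\in[1/L,L]$. The second differs from $Q(\tau')-Q(\tau)$ by at most $L\ell|D_\tau|$. Thus (12) applies with $|r|\le L\ell|D_\tau|+2\zeta$. Combining it with (13) gives
$$
\|(D_{\tau+\ell}-D_\tau)\mathbb I_{B_\tau}\|^2\lesssim\ell\kappa. \tag{14}
$$

**Step IV: Evaluating at a level that depends on $x$.** We use the dyadic argument of the Rademacher–Menshov inequality. Fix $|t|\le w/3$ and let $u=\hat F(t\mid x)$. Then $u<1$ and $g_u\le t<g_{u+h}$, so
$$
F(t\mid x)-\hat F(t\mid x)=D_u+O(h).
$$
For every scale $\ell\in[h,\ell_0]$, we have $u+h-u_\ell\le\ell$, and hence $t-2L\ell\le g_{u_\ell}\le t$. Since $2L\ell_0\le w/6$, it follows that $x\in B_{u_\ell}$. Now expand
$$
D_u=D_{u_{\ell_0}}+\sum_{h\le\ell<\ell_0}(D_{u_\ell}-D_{u_{2\ell}}).
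$$
By (13),
$$
\|D_{u_{\ell_0}}\|^2\le\sum_{\tau\in\Gamma_{\ell_0}}\|D_\tau\mathbb I_{B_\tau}\|^2\lesssim\kappa/\ell_0\lesssim\delta_w^2.
$$
Because $u_\ell-u_{2\ell}\in\{0,\ell\}$, (14) gives
$$
\|D_{u_\ell}-D_{u_{2\ell}}\|^2\le\sum_{\tau\in\Gamma_{2\ell}\setminus\{1\}}\|(D_{\tau+\ell}-D_\tau)\mathbb I_{B_\tau}\|^2\lesssim\kappa.
$$
There are $O(\Lambda)$ scales in the sum, so $\|F(t\mid\cdot)-\hat F(t\mid\cdot)-D_{u_{\ell_0}}\|\lesssim\kappa^{1/2}\Lambda$.

Finally, let $e_t\in\mathcal G_t$ correspond to $G=F^{\ell_0}$. Since $u_{\ell_0}\in\Gamma_{\ell_0}$, the first bound in (10) gives $|e_t-D_{u_{\ell_0}}|\lesssim\ell_0|D_{u_{\ell_0}}|+\zeta$. The right side has norm $O(\kappa^{1/2})$, which proves part ii. ∎

*Proof of Theorem 2.*

We may take $w\le1$, since $\mathcal P(\infty)=\mathcal P(1)$ and $\bar r_N(\infty)=\bar r_N(1)$. The error never exceeds $w/2$, so it suffices to bound it by $C\bar r_N(w)$. Choose $t\in\mathcal T$ within $1/N$ of $\theta^*$. Condition on a first half of the sample for which Proposition 1 holds.

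**Step I: Decomposition by scale.** In this step, all distribution functions are evaluated at $t$. We construct functions $e_j\in\mathcal E_{\ell(j)}$ such that, uniformly in $x$,
$$
F(\theta^*\mid x)=\hat F(t\mid x)+\sum_je_j(x)+O(N^{-1/2}), \tag{15}
$$
and
$$
\sum_j\|e_j\|\Big\{N^{-1/2}+\big(\rho\wedge(\kappa/\ell(j))^{1/2}\big)\Big\}\lesssim\bar r_N(w). \tag{16}
$$

If $w\le\kappa^{1/5}$, put $\ell_1=\ell_0$ and start with the piece $F^{\ell_1}-\hat F\in\mathcal E_{\ell_1}$. Linear interpolation of $F(\cdot\mid x)$ between $\pm w/4$ has error $O(w^2)$. By Proposition 1.i and (10), the piece has norm $O(\kappa^{2/5})$. Moreover, $(\kappa/\ell_1)^{1/2}\asymp\kappa^{2/5}=\delta_w$.

If $w>\kappa^{1/5}$, put $\ell_1=\lfloor\kappa^{1/4}\rfloor_2$, which is at most $\ell_0$ because $\kappa$ is small. Proposition 1.ii and (10) provide two starting pieces.

- The piece $e_t\in\mathcal E_{\ell_0}$ has norm $O(\delta_w)$, and $(\kappa/\ell_0)^{1/2}\asymp\delta_w$.
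- The piece $F^{\ell_1}-\hat F-e_t\in\mathcal E_{\ell_1}$ has norm $O(\kappa^{1/2}\Lambda)$, and $(\kappa/\ell_1)^{1/2}\asymp\kappa^{3/8}$.

In both cases, append the pieces $F^\ell-F^{2\ell}\in\mathcal E_\ell$ for $\lfloor N^{-1/4}\rfloor_2\le\ell<\ell_1$. They telescope, and (10) gives (15). Their norms are $O(\ell^2)$. Summing geometric series bounds their contribution to (16) by a constant times
$$
N^{-1/2}+\ell_1^2\big(\rho\wedge(\kappa/\ell_1)^{1/2}\big)\lesssim r_N(w).
$$
Together with the bounds on the starting pieces, this proves (16).

**Step II: Feasibility of the oracle weights.** Let $V=T/\pi^*(X)-1$. Given the covariates, the $V_i$ are independent, centered, and bounded by $L$. We check that $\omega=1/\pi^*$ satisfies (2) and (3) with probability at least $1-\alpha/3$ when $C_1$ is large.

The first constraint in (2) follows from Markov's inequality and $\|1/\pi^*-1/\hat\pi\|\le L^2\rho$.

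For the second constraint, suppose first that $w\le\kappa^{1/5}$. Then every $\hat F(t'\mid\cdot)$ is a convex combination of two fixed bounded functions, and Chebyshev's inequality applies. Otherwise, $\hat F(t'\mid x)$ is an average over $\tau$ of the indicators $\mathbb I[g_\tau(x)\le t']$. For each $\tau$, sort the units by $g_\tau(X_i)$ and apply Doob's maximal inequality to get
$$
\mathbb E\sup_{t'}\big|\mathbb P_n\big[V\,\mathbb I[g_\tau(X)\le t']\big]\big|\lesssim N^{-1/2}.
$$
Averaging over $\tau$ and applying Markov's inequality gives the constraint.

Finally, by Hoeffding's inequality, each constraint in (3) fails with probability at most $2\exp(-cC_1^2N\kappa/\ell)$. Since $\log|\mathcal E_\ell|\lesssim N\kappa/\ell$, a union bound over functions and scales completes the check.

**Step III: The equation at $\theta^*$.** Let $\Psi(y)=\mathbb P_n[T\omega\,\mathbb I[Y\le y]]-\gamma$. Then
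$$
\Psi(\theta^*)=\mathbb P_n\big[T\omega(\mathbb I[Y\le\theta^*]-F(\theta^*\mid X))\big]+\big(\mathbb P_nF(\theta^*\mid X)-\gamma\big)+\mathbb P_n\big[(T\omega-1)F(\theta^*\mid X)\big].
$$
The first two terms have mean zero and variance $O(1/N)$, because the weights are bounded and do not use the second-half outcomes.

Insert (15) into the third term, and work on the event of Step II. By (2), the contribution of $\hat F$ is $O(N^{-1/2})$. We also have $\|\omega-1/\pi^*\|_n\le2C_1\rho$ and $T\omega-1=V+T(\omega-1/\pi^*)$. Taking the better of the Cauchy–Schwarz inequality and (3) gives
$$
\big|\mathbb P_n[(T\omega-1)e_j]\big|\le\big|\mathbb P_n[Ve_j]\big|+2C_1\big(\rho\wedge(\kappa/\ell(j))^{1/2}\big)\|e_j\|_n.
$$
The $e_j$ are fixed given the first half. By (16), the sum of the right sides has expectation $O(\bar r_N(w))$. Markov's inequality now gives a constant $C_2\ge1$ such that $|\Psi(\theta^*)|\le C_2\bar r_N(w)$ with probability at least $1-2\alpha/3$.

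**Step IV: Inversion.** Let $\Delta=4L^2C_2\bar r_N(w)$. If $\theta^*+\Delta>w/4$, then $\hat\theta\le\theta^*+\Delta$ by construction. Otherwise, the event $\{T=1,\ \theta^*<Y\le\theta^*+\Delta\}$ has probability at least $\Delta/L^2$. Since $N\Delta\to\infty$, Chebyshev's inequality shows that its empirical frequency is at least $\Delta/(2L^2)$ with probability $1-o(1)$. Because $\omega\ge1$, this gives $\Psi(\theta^*+\Delta)>0$, and hence $\hat\theta\le\theta^*+\Delta$. The same argument on the left gives $\hat\theta\ge\theta^*-\Delta$. ∎

### A.2 Proofs for Section 4

*Proof of Theorem 3.*

Conditional on the data outside fold $k$, a summand of $\overline\Psi(t)$ from that fold is bounded and has mean
$$
\bar F(t)+\mathbb P\big[(\pi^*/\hat\pi-1)(F(t\mid X)-\hat\mu^{(k)}(X))\big].
$$
For deterministic $t$, the Chebyshev and Cauchy–Schwarz inequalities give
$$
\overline\Psi(t)=\bar F(t)-\gamma+O_{\mathbb P}(N^{-1/2})+O\Big(\rho\max_k\|F(t\mid\cdot)-\hat\mu^{(k)}\|\Big). \tag{17}
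$$
The same holds for the IPW equations, with $\hat\mu=0$. All these equations are nondecreasing, and $\bar F$ has slope at least $1/L$ on $[-2,2]$. Thus, for any learner, the initial and final estimates all lie within $O_{\mathbb P}(N^{-1/2}+\rho)$ of $\theta^*$.

**Part i.** Take $w=\kappa^{1/5}\ge N^{-1/5}$, so that $N^{-1/2}+\rho=o(w)$. Uniformly over $\mathcal P(w)\subseteq\mathcal P(\infty)$, all the estimates lie in $(-w/2,w/2)$ with probability $1-o(1)$.

Clipping leaves $\mathbb I[Y\le t]$ unchanged for $|t|<w$. On the event above, running LDML on the clipped data with the same randomization therefore reproduces the initial estimates, the labels, the fits, and the final estimate. Theorem 1 applies to this clipped run.

It remains to note that $r_N(w)\wedge w\gtrsim N^{-1/2}+\rho\kappa^{2/5}$. Indeed, $r_N(w)\le3w$, and if $\kappa^{2/5}<\rho$, then $\rho\kappa^{2/5}\le N^{-1/2}$.

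**Parts ii and iii.** Each initial estimate is independent of the corresponding training data. By Proposition 1,
$$
\|\hat\mu^{(k)}-F(\hat\theta^{(k)}_{\rm init}\mid\cdot)\|=O_{\mathbb P}(\rho_\mu),
$$
where $\rho_\mu=\kappa^{2/5}$ in part ii and $\rho_\mu=\kappa^{1/2}\Lambda$ in part iii. The norm in (17) is then at most $O_{\mathbb P}(\rho_\mu+\rho+N^{-1/2})+L|t-\theta^*|$. Since $\rho\to0$, the slope of $\bar F$ absorbs the term proportional to $\rho|t-\theta^*|$. Monotonicity gives
$$
\hat\theta-\theta^*=O_{\mathbb P}(N^{-1/2}+\rho\rho_\mu+\rho^2),
$$
which proves both rates.

The oracle expansion is the conclusion of Kallus et al. (2019, Proposition 1), and here it has a short proof. Let $t=\theta^*+zN^{-1/2}$ for fixed $z$. Each summand of $\overline\Psi(t)$, minus $\gamma$, differs from $\psi(Z;\theta^*)$ by a function with $L_2$ norm $o_{\mathbb P}(1)$. Under the additional rate condition, this function has conditional mean $\bar f(\theta^*)zN^{-1/2}+o_{\mathbb P}(N^{-1/2})$. Applying Chebyshev's inequality in each fold gives
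$$
\sqrt N\,\overline\Psi(\theta^*+zN^{-1/2})=\frac1{\sqrt N}\sum_{i=1}^N\psi(Z_i;\theta^*)+\bar f(\theta^*)z+o_{\mathbb P}(1).
$$
Monotonicity makes this expansion uniform over bounded $z$. Locating the sign change of $\overline\Psi$ yields the result. ∎
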